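\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\top}{{\mathrm{T}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}\par\medskip}

\begin{document}
\title{A Short Proof of Coordination with Prescribed Behaviors for a Class of Heterogeneous Nonlinear Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} In this paper, we give a short proof of Tang's theorem that a fully distributed adaptive law makes heterogeneous nonlinear agents track a linear leader with an unknown bounded input. The assumptions are the original ones: the followers form an undirected graph and each has a path to the leader, and they are in a normal form with stable linear internal dynamics, a Lipschitz coupling to those dynamics, and relative degree at most that of the leader. We observe that an agent can add energy to the tracking error only while its gain is below a fixed level, and that the total it adds is finite because the gain grows in the process. Tracking then follows from one scalar linear inequality, with no composite Lyapunov function, nonsmooth calculus or Barbalat's lemma. The same inequality gives Tang's two nonadaptive theorems, one of them after a necessary correction of its gain conditions.

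\section{Introduction}

Leader-following coordination asks a group of agents to reproduce the output of a leader through local exchanges of information. The task is harder when the leader is driven by an input that the followers do not know. For integrator agents, error bounds were given in \cite{hong} and exact tracking was achieved by discontinuous feedback in \cite{cao}. Li, Liu, Ren and Xie \cite{li} treated identical linear agents, with both fixed and adaptive coupling gains.

Tang \cite{tang} extended this design to heterogeneous nonlinear followers and gave three control laws. The first two use the leader's input and an eigenvalue of the graph. The third uses neither, and we regard its convergence, Theorem 3 of \cite{tang}, as the main theorem. Its proof builds a Lyapunov function from the tracking errors, the observer errors and the gains, and estimates its set-valued Lie derivative in an eigenbasis of the graph. The derivative is only semidefinite. One must therefore bound the gains, then bound the velocities, deduce uniform continuity, and apply Barbalat's lemma.

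We know of no other proof of this theorem, and the scheme is the usual one for related adaptive laws; see, e.g., \cite{kim}. Its last steps can be delegated to a nonsmooth LaSalle--Yoshizawa theorem \cite{fischer}, which moves the work into a citation. Barbalat's lemma is avoided in \cite{sun} by means of matrix measures, but the stabilization theorems there involve neither an unknown input nor a signum term.

Our aim is a proof in which these steps do not arise. The contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{tang} under its original hypotheses (Assumptions \ref{ass:graph}--\ref{ass:lip} below), for all initial states and gains and all Filippov solutions. The gains and observer errors are left out of the energy $V$, which then satisfies $\dot V\le-\alpha V+h$ with $\alpha>0$ and $h$ integrable. This gives $V\to0$ directly.
\item We obtain the two nonadaptive theorems from the same estimate. We also show that the gain conditions printed for the first law of \cite{tang} must be corrected, and that the third law, as printed, needs a sign convention.
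\end{itemize}

Two ingredients are borrowed. The energy $V$ is the tracking term of the Lyapunov functions in \cite{li,tang}, and its edge-by-edge differentiation is found in Kim and De Persis \cite{kim}. Using a monotone gain as the variable of integration is a classical device of high-gain adaptive control \cite{nussbaum,willems}. The simplification comes from applying this device, agent by agent, to the positive part of the supplied power only. No result of \cite{tang} is used in the proofs.

Section 2 fixes the setting. Section 3 contains the basic estimate and the nonadaptive laws, and Section 4 proves the main theorem. Section 5 gives the examples behind the corrections, and Section 6 concludes.

\section{Preliminaries and Problem Formulation}

We write $a^+=\max\{a,0\}$ and $a^-=a^+-a$. For a positive definite matrix $P$, let $\|p\|_P^2=p^\top Pp$.

\subsection{Graph theory and Filippov solutions}

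Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The weight $a_{ij}\ge0$ is positive exactly when follower $i$ receives information from node $j\ne i$.

\begin{assumption}\label{ass:graph}
We have $a_{ij}=a_{ji}$ for $i,j\ge1$, and a path leads from the leader to each follower.
\end{assumption}

Given scalars or vectors $p_1,\dots,p_N$, put $p_0=0$ and $(Hp)_i=\sum_{j=0}^Na_{ij}(p_i-p_j)$. This defines a symmetric $N\times N$ matrix $H$. For a pair $i>j$ we write $\Delta p=p_i-p_j$, and $\sum_{\mathcal E}$ stands for the weighted sum $\sum_{0\le j<i\le N}a_{ij}$. Pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq:parts}
\sum\nolimits_{\mathcal E}\Delta p\,\Delta q=q^\top Hp,\qquad p,q\in\mathbb R^N.
\end{equation}
If $\Delta p=0$ on every edge, then $p=0$ by Assumption \ref{ass:graph}. Thus $H$ is positive definite, and we denote its least eigenvalue by $\lambda_N$.

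Solutions are understood in Filippov's sense. We use only the basic existence theorem \cite[\S7]{filippov}: if the right-hand side is measurable and locally bounded, a locally absolutely continuous solution starts from every initial state, every solution extends to a maximal interval $[0,T)$, and $T<\infty$ is possible only for an unbounded solution. Our right-hand sides are continuous except for terms $\sgn s_i$, which enter affinely and where $s_i$ is linear in the state. A solution satisfies such equations almost everywhere, with $\sgn0$ replaced by some number in $[-1,1]$. In all cases $s_i\sgn s_i=|s_i|$.

\subsection{Problem formulation}

As in \cite{tang}, with the high-frequency gain normalized to one, follower $i$ is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot z_i&=A_iz_i+f_i(x_i), &\dot x_{ik}&=x_{i(k+1)}\quad(1\le k<n_i),\\
\dot x_{in_i}&=u_i+g_i(z_i,x_i),\quad &y_i&=x_{i1},
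\end{aligned}
\end{equation}
where $x_i=\col(x_{i1},\dots,x_{in_i})$, $A_i$ is Hurwitz, and $f_i,g_i$ are smooth. The prescribed behavior is
\begin{equation}\label{eq:leader}
\dot w=Sw+dv(t),\qquad y_r=c^\top w,\qquad w\in\mathbb R^n,
\end{equation}
where $v$ is continuous and $|v(t)|\le l$. The first $n-1$ rows of $S$ are $[\,0\ \ I_{n-1}]$ and its last row $S_n$ is arbitrary. Further, $c=\col(1,0,\dots,0)$ and $d=\col(0,\dots,0,d_n)$ with $d_n\ne0$.

\begin{assumption}\label{ass:degree}
$n_i\le n$ for every $i$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There is a constant $M$ with $|g_i(z,x)-g_i(z',x)|\le M\|z-z'\|$ for all $i,z,z',x$.
\end{assumption}

A control law \emph{solves the coordination problem} if, for every such $v$ and every initial state of the followers, controllers and leader, each maximal solution is defined on $[0,\infty)$ and satisfies $y_i-y_r\to0$ for all $i$.

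Throughout, $P$ is any positive definite matrix such that
\begin{equation}\label{eq:lmi}
S^\top P+PS<2Pdd^\top P.
\end{equation}

\begin{remark}\label{rem:P}
Since $(S,d)$ is controllable, the Riccati equation $S^\top P+PS-Pdd^\top P+I=0$ has a positive definite solution, which satisfies \eqref{eq:lmi}. Assumption \ref{ass:lip} will be needed only along the solution under study.
\end{remark}

\section{Cooperative Model Matching Design}

The three laws of \cite{tang} share one structure. They estimate $z_i$, cancel $g_i$, and lengthen the chain of integrators to $\hat x_i=\col(x_{i1},\dots,x_{in})$:
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=-g_i(\xi_i,x_i)+x_{i(n_i+1)},\\
\dot x_{ik}&=x_{i(k+1)}\quad(n_i<k\le n),\\
\dot\xi_i&=A_i\xi_i+f_i(x_i).
\end{aligned}
\end{equation}
Here $x_{i(n+1)}$ abbreviates $S_n\hat x_i+d_nr_i$, and the laws differ only in the scalar $r_i$. Put $\hat x_0=w$ and
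\[
\bar x_i=\hat x_i-w,\qquad q_i=r_i-v,\qquad s_i=d^\top P\sum\nolimits_{j=0}^Na_{ij}(\hat x_i-\hat x_j).
\]
Then $y_i-y_r=c^\top\bar x_i$ and
\begin{equation}\label{eq:error}
\dot{\bar x}_i=S\bar x_i+dq_i+\delta_i,\qquad s_i=d^\top P(H\bar x)_i,
\end{equation}
where $\delta_i$ has $g_i(z_i,x_i)-g_i(\xi_i,x_i)$ in position $n_i$ and zeros elsewhere. Two facts hold for a solution on $[0,T)$, whatever $r_i$ is.
\begin{itemize}
\item[(a)] $\delta_i$ is bounded by a decaying exponential. This follows from Assumption \ref{ass:lip}, since $\frac{d}{dt}(z_i-\xi_i)=A_i(z_i-\xi_i)$.
\item[(b)] If $T<\infty$ and $\bar x$ is bounded, then $w,\hat x_i,z_i,\xi_i$ are bounded. Indeed, $w$ is bounded on $[0,T)$, hence so is $\hat x_i$, and then $z_i,\xi_i$ solve linear equations with bounded forcing.
\end{itemize}

All three theorems rest on the next lemma. The quantity $\omega_i$ in it can be read as the power that agent $i$ supplies to the tracking error.

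\begin{lemma}\label{lem}
Let Assumption \ref{ass:graph} hold, and let $S$, $d$ and $P>0$ be any matrices satisfying \eqref{eq:lmi}, with $d$ a column. Let $\bar x$ be locally absolutely continuous and satisfy \eqref{eq:error} almost everywhere on $[0,T)$, where $T\le\infty$, each $q_i$ is measurable and each $\delta_i$ is square integrable. Set
\[
\omega_i=s_iq_i+s_i^2/\lambda_N.
\]
If every $\omega_i^+$ is integrable on $[0,T)$, then so is every $\omega_i$, the error $\bar x$ is bounded, and $\bar x(t)\to0$ when $T=\infty$.
\end{lemma}

\noindent\textbf{Proof}. Since \eqref{eq:lmi} is strict, there is $\alpha>0$ with $p^\top PSp\le(d^\top Pp)^2-\alpha\|p\|_P^2$ for all $p$. Let $\varphi_i=d^\top P\bar x_i$, so that $s=H\varphi$. Using $2p^\top Pp'\le\alpha\|p\|_P^2+\alpha^{-1}\|p'\|_P^2$, we have on each edge, for almost all $t$,
\[
\frac{d}{dt}\|\Delta\bar x\|_P^2\le-\alpha\|\Delta\bar x\|_P^2+2\Delta\varphi\,(\Delta\varphi+\Delta q)+\alpha^{-1}\|\Delta\delta\|_P^2 .
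\]
Sum over the edges. By \eqref{eq:parts}, the middle terms add up to $2s^\top(H^{-1}s+q)\le2\sum_i\omega_i$. Hence the positive definite form $V=\sum_{\mathcal E}\|\Delta\bar x\|_P^2$ satisfies
\begin{equation}\label{eq:scalar}
\dot V+\alpha V+2\sum\nolimits_i\omega_i^-\le h,\qquad h=2\sum\nolimits_i\omega_i^++\alpha^{-1}\sum\nolimits_{\mathcal E}\|\Delta\delta\|_P^2 .
\end{equation}
The function $h$ is integrable and $V\ge0$, so integrating \eqref{eq:scalar} shows that each $\omega_i^-$ is integrable. It also follows from \eqref{eq:scalar} that
\[
V(t)\le e^{-\alpha t}V(0)+\int_0^te^{-\alpha(t-\tau)}h(\tau)\,d\tau .
\]
The right side is bounded, and it tends to zero as $t\to\infty$ by dominated convergence. \eop

The main theorem needs nothing more from this section. We first dispose of the two laws that use $v$. In the first, each follower runs an observer of the leader.

\begin{theorem}\label{thm:observer}
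Let Assumptions \ref{ass:graph}--\ref{ass:lip} hold. Choose $K$ with $S+dK^\top$ Hurwitz, $Q>0$ with $SQ+QS^\top<2Qcc^\top Q$, and $\mu\ge1/\lambda_N$. Then \eqref{eq:ctrl} solves the coordination problem with
\[
r_i=v+K^\top(\hat x_i-\eta_i),\qquad
\dot\eta_i=S\eta_i+dv-\mu Qcc^\top\sum\nolimits_{j=0}^Na_{ij}(\eta_i-\eta_j),
\]
where $\eta_0=w$.
\end{theorem}

\noindent\textbf{Proof}. The errors $\bar\eta_i=\eta_i-w$ obey $\dot{\bar\eta}=F\bar\eta$ with $F=I_N\otimes S-\mu H\otimes Qcc^\top$. The transposed system $\dot p=F^\top p$ is \eqref{eq:error} with $(S^\top,c,Q)$ in place of $(S,d,P)$, with $q_i=-\mu s_i$ and $\delta_i=0$. For it $\omega_i\le0$, so all its solutions tend to zero by Lemma \ref{lem}. Thus $F$ is Hurwitz. By (a),
\[
\dot{\bar x}_i=(S+dK^\top)\bar x_i-dK^\top\bar\eta_i+\delta_i
\]
is a Hurwitz system with exponentially decaying input. So $\bar\eta$ and $\bar x$ are bounded, $T=\infty$ by (b), and $\bar x\to0$. \eop

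\begin{remark}
The vector $K$ exists because $(S,d)$ is controllable. The matrix $Q$ exists by the argument of Remark \ref{rem:P}, because $(S^\top,c)$ is controllable. The law is that of \cite[Theorem 1]{tang}, but the two gain conditions are corrected; see Section 5.
\end{remark}

The second law has no observer of the leader. The statement is that of \cite[Theorem 2]{tang}.

\begin{theorem}\label{thm:reduced}
If Assumptions \ref{ass:graph}--\ref{ass:lip} hold and $\gamma\ge1/\lambda_N$, then \eqref{eq:ctrl} with $r_i=v-\gamma s_i$ solves the coordination problem.
\end{theorem}

\noindent\textbf{Proof}. Here $\omega_i=(1/\lambda_N-\gamma)s_i^2\le0$. By (a) and Lemma \ref{lem}, $\bar x$ is bounded. Hence $T=\infty$ by (b), and the lemma gives $\bar x\to0$. \eop

\section{Fully Distributed Adaptive Extension}

We now turn to the law that uses none of $v$, $l$ and $\lambda_N$. For a constant $\rho>0$, let
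\begin{equation}\label{eq:adaptive}
r_i=-\theta_i(s_i+\rho\sgn s_i),\qquad\dot\theta_i=s_i^2+|s_i|.
\end{equation}
The parameter $\rho$ covers both versions found in \cite{tang}. The closed loop analyzed in the proof of Theorem 3 there has $\rho=1$. The law displayed as equation (10) there has $\rho=1/d_n$, which is positive under the convention $d_n>0$. This convention can always be met by replacing $(d,v)$ with $(-d,-v)$.

\begin{theorem}\label{thm:main}
If Assumptions \ref{ass:graph}--\ref{ass:lip} hold and $\rho>0$, then \eqref{eq:ctrl} with \eqref{eq:adaptive} solves the coordination problem. The initial gains $\theta_i(0)$ may be any real numbers, and each $\theta_i$ has a finite limit.
\end{theorem}

\noindent\textbf{Proof}. Take a maximal solution on $[0,T)$. Let $m_i=s_i^2+\rho|s_i|$ and $\Theta=1+\max\{1/\lambda_N,\,l/\rho\}$. Then
\[
\omega_i=s_i^2/\lambda_N-s_iv-\theta_im_i\le(\Theta-1-\theta_i)m_i .
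\]
Since $0\le m_i\le(1+\rho)\dot\theta_i$, this gives
\begin{equation}\label{eq:key}
\omega_i+m_i\le(1+\rho)(\Theta-\theta_i)^+\dot\theta_i .
\end{equation}
The right side is nonnegative, and it is integrable whatever the solution does, because for all $t<T$
\begin{equation}\label{eq:budget}
\int_0^t(\Theta-\theta_i)^+\dot\theta_i\,d\tau=\int_{\theta_i(0)}^{\theta_i(t)}(\Theta-\kappa)^+\,d\kappa\le\tfrac12(\Theta-\theta_i(0))^2 .
\end{equation}
Thus $\omega_i^+$ is integrable. By (a) and Lemma \ref{lem}, $\bar x$ is bounded and $\omega_i$ is integrable. Then \eqref{eq:key} shows that $m_i$ is integrable, and since $0\le\dot\theta_i\le(1+1/\rho)m_i$, the gain $\theta_i$ has a finite limit as $t\to T$. By (b), $T=\infty$, and Lemma \ref{lem} gives $\bar x\to0$. \eop

\begin{remark}
In \cite{tang}, tracking is deduced from the boundedness of the gains on $[0,\infty)$. Here that boundedness is only a by-product. Suppose instead that $\dot\theta_i=\psi_i(s_i)$, where $\psi_i$ is any continuous function with $\psi_i(s)\ge s^2+|s|$. Then \eqref{eq:key} and \eqref{eq:budget} are unchanged, so $\bar x$ is bounded and $\theta_i$ grows at most linearly. Hence $T=\infty$ and $\bar x\to0$ as before, even when all gains diverge, as they do for $\psi_i(s)=1+s^2+|s|$.
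\end{remark}

\section{Examples}

Three examples explain the places where our statements depart from the printed ones in \cite{tang}. In each of them $N=1$, $a_{10}=1$, $v=0$ and $w=0$, and the follower is a chain of $n$ integrators.

\emph{The feedback gain in Theorem \ref{thm:observer}.} The condition printed in \cite{tang} is that $\lambda^n-k_n\lambda^{n-1}-\dots-k_1$ be Hurwitz, where $K=\col(k_1,\dots,k_n)$. It holds for $n=1$, $S=2$, $d=1$, $K=-1$. Yet with $\eta_1(0)=0$ the tracking error obeys $\dot{\bar x}_1=\bar x_1$.

\emph{The observer gain in Theorem \ref{thm:observer}.} Written as a column, the gain printed in \cite[Lemma 1]{tang} is $-\mu Pd$, where we use $-\mu Qc$. Take
\[
S=\begin{bmatrix}0&1\\0&2\end{bmatrix},\qquad d=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\begin{bmatrix}24&4\\4&4\end{bmatrix}.
\]
Then $2Pdd^\top P-S^\top P-PS=\mathrm{diag}\{32,8\}$, so \eqref{eq:lmi} holds. However, $\det(S-\mu Pdc^\top)=-4\mu$, so the observer is unstable for every $\mu>0$.

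\emph{The sign of $\rho$ in Theorem \ref{thm:main}.} Take $n=1$, $S=0$, $d=-1$, $P=1$ and $\rho=1/d_n=-1$. Then $\dot{\bar x}_1=-\theta_1(\bar x_1-\sgn\bar x_1)$, which has the solution $\bar x_1\equiv1$. So the law displayed in \cite{tang} does need $d_n>0$.

\section{Conclusions}

Under the assumptions of \cite{tang}, its three coordination theorems, with the corrections above, follow from the scalar inequality \eqref{eq:scalar}. The adaptive case costs only the pointwise bound \eqref{eq:key} and the integral \eqref{eq:budget}. The symmetry of the follower graph is used through \eqref{eq:parts}, and directed graphs are not covered.

\end{document}
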